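# What a Factorized Aggregated Posterior Says About the Mean Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many disentangling autoencoders penalize the total correlation (TC) of the *sampled* representation and then use the *mean* representation. We ask which mean representations remain possible when the penalty succeeds completely, so that the sampled TC is zero. Under a support condition, which cannot be dropped, they are exactly those for which the expectation of every product of distinct coordinates factorizes. For two latent variables this says only that the means are uncorrelated. The result persists when the posterior variance must be a function of a mean with a continuous density. For densities bounded above and below on a cube, we also determine, up to constants, how much the variance must fluctuate to hide a given dependence. It is a negative Sobolev distance of order two between the law of the mean and the product of its marginals. Finally, with variances in an arbitrarily narrow interval near zero, the aggregated posterior can equal the standard normal prior while one coordinate of the mean predicts all the others.

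---

A variational autoencoder (VAE) maps an input to a mean $\mu\in\mathbb R^D$ and a vector of variances $v$, and samples $z\sim\mathcal N(\mu,\operatorname{diag}v)$. The law of $z$ over the data is the *aggregated posterior*. FactorVAE and $\beta$-TCVAE (Kim and Mnih, 2018; Chen et al., 2018) penalize $\mathrm{TC}(z)$, the KL divergence between this law and the product of its marginals. Downstream tasks usually receive $\mu$.

Cheng et al. (2020) explain why $\mathrm{TC}(\mu)$ can be large while $\mathrm{TC}(z)$ stays bounded. Their analysis centres on Gaussian means, and for these the disparity vanishes at the optimum of the penalty: if $z$ is factorized, then $\mu$ is uncorrelated, hence independent. It also vanishes for constant variances, by deconvolution. This raises a question:

> Which mean representations are compatible with an *exactly* factorized aggregated posterior?

The question bears on two other points of their paper. They contrast TC penalties with DIP-VAE (Kumar et al., 2017), which only decorrelates the means. They also propose RTC-VAE, which keeps the variances small so that $\mu$ inherits the independence of $z$.

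Our contributions are the following.

- We characterize the compatible laws under a support condition. The only constraints are $2^D-D-1$ moment identities. (Section 2)
- We show that the variance can be made a function of the mean without changing the law of $\mu$ or of $z$. (Section 2)
- We find the least range of variances that hides a given dependence, with matching upper and lower bounds. (Section 3)
- We show that the variance constraint of RTC-VAE puts no bound on $\mathrm{TC}(\mu)$, even when $z\sim\mathcal N(0,I)$ exactly. (Section 3)

## 1. Related Works

Locatello et al. (2018) observed the disparity between the two total correlations. After Cheng et al. (2020), Bonheme and Grzes (2023) traced it in trained models to passive latent variables, whose variance is close to that of the prior. These works do not describe the set of possible laws of $\mu$. In our Theorem 4 every latent variable can be active.

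The aggregated posterior is a Gaussian location-scale mixture, and such mixtures are not identifiable (Teicher, 1960). Le et al. (2026) obtain non-identifiability by adding a small multiple of the adjoint heat operator applied to a test function. We use this mechanism as identity (2) below. Nguyen and Nguyen (2026) describe the null space of the univariate mixing operator on a compact parameter set through heat potentials. Both papers ask whether the mixing measure is unique. Our problem is to prescribe its entire location marginal, possibly far from any product, while keeping it nonnegative.

We borrow two techniques. The series in Lemma 1 is of the kind used by Tychonoff (1935) and in the flatness method for controlling the heat equation (Martin et al., 2014). The proof of Theorem 2 is a convex integration scheme in the style of De Lellis and Székelyhidi (2009). Its conclusion resembles the purification theorem of Dvoretzky et al. (1951), which preserves finitely many integrals. Here infinitely many must be preserved.

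## 2. The Mean Representations Behind a Factorized Posterior

The data and the networks enter only through the joint law of $(\mu,v)$. Throughout, $D\ge2$, $\nu$ is the law of $\mu$, and $\nu^\otimes$ is the product of its marginals.

**Definition 1.** An *encoder* is a law of $(\mu,v)$ on $\mathbb R^D\times(0,\infty)^D$. Its sample is $z_j=\mu_j+\sqrt{v_j}\,\xi_j$, where $\xi\sim\mathcal N(0,I)$ is independent of $(\mu,v)$. A law $\nu$ is *admissible* if some encoder with $\mu\sim\nu$ has $\mathrm{TC}(z)=0$.

**Definition 2.** The *multilinear moments* of $\nu$ are $\mathbb E\prod_{j\in S}\mu_j$ for $S\subseteq\{1,\dots,D\}$. We call $\nu$ *multilinearly uncorrelated* if
$$\mathbb E\prod_{j\in S}\mu_j=\prod_{j\in S}\mathbb E\mu_j\qquad\text{for all }S.$$
We call $\nu$ *anchored* if it dominates a positive multiple of Lebesgue measure on a set $O_1\times\dots\times O_D$, where each $O_j\subset\mathbb R$ is open and has $\mathbb E\mu_j$ in its convex hull.

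For instance, $\nu$ is anchored if it has a continuous density that is positive at its mean. Anchored laws may also have atoms and other singular parts.

**Theorem 1.** *Suppose $\mathbb E\prod_j(1+|\mu_j|)<\infty$.*

*(a) If $\nu$ is admissible, it is multilinearly uncorrelated.*

*(b) If $\nu$ is anchored and multilinearly uncorrelated, it is admissible. For any $a>0$, the variances can be taken to be at least $a$. If $\mu$ is bounded, they can also be taken bounded.*

*(c) If in (b) the law $\nu$ has a lower semicontinuous density, then $v$ can moreover be taken to be a Borel function of $\mu$.*

The proof is in Appendix A. Part (c) covers every density that is continuous almost everywhere. Anchoring cannot be omitted (Section 4), but it disappears on taking limits. Indeed, mix any multilinearly uncorrelated law with an arbitrarily small amount of the uniform law on a cube centred at its mean. The mixture is admissible.

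The idea of (b) is as follows. A Gaussian with mean $m$ and a smoothly distributed variance is a signed mixture of Gaussians whose means lie in any prescribed open set. When the variance is widely spread, the weights are nearly multilinear in $m$. If two laws have the same multilinear moments, these leading terms cancel, and the anchor has enough mass to absorb the remainder.

The same idea identifies what an aggregated posterior, factorized or not, always reveals about the means.

**Proposition 1.** *Let $\nu,\nu'$ be compactly supported laws that dominate a positive multiple of Lebesgue measure on a common open box. They have encoders with the same aggregated posterior if and only if their multilinear moments agree.*

In the model analysed by Cheng et al., the variance is a function of the mean. Part (c) reaches that model through the next theorem.

**Theorem 2.** *Let $0<a<b\le\infty$, and let an encoder have a lower semicontinuous density on $\mathbb R^D\times(a,b)^D$. There is a finite Borel function $\bar v$, with $a\le\bar v_j\le b$, such that the encoder $(\mu,\bar v(\mu))$ has the same aggregated posterior.*

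The proof is in Appendix B. It repeatedly trades randomness of $v$ given $\mu$ for rapid oscillation in $\mu$.

## 3. What a Variance Regularizer Controls

Define the *least spread* $W^*(\nu)$ as the infimum of those $W>0$ for which some encoder with $\mu\sim\nu$ has $\mathrm{TC}(z)=0$ and $v\in[a,a+W]^D$. Set $W^*(\nu)=\infty$ if there is none. Adding a constant to all variances multiplies the characteristic function of $z$ by a nonvanishing product function. So $W^*$ does not depend on $a>0$.

For a law on $Q=[0,1]^D$, let
$$\Delta(\nu)=\sup\Big\{\int f\,d(\nu-\nu^\otimes):\ f\in C^\infty(Q),\ \sum_j\|\partial_j^2f\|_{L^1(Q)}\le1\Big\}.$$
Only pure second derivatives appear, so multilinear functions cost nothing.

**Theorem 3.** *Let $\nu$ have a density $\rho$ on $Q$ with $1/L\le\rho\le L$. There is a constant $C$, depending only on $D$ and $L$, such that*
$$C^{-1}\Delta(\nu)\le W^*(\nu)\le C\,\Delta(\nu).$$
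*If $\rho$ is continuous, the same bounds hold when $v$ is required to be a function of $\mu$.*

The proof is in Appendix C. Within this class, factorizing $z$ with variance spread $W$ is therefore equivalent, up to constants, to imposing $\Delta(\nu)\le W$. This is the precise guarantee behind keeping variances uniformly small.

The distance $\Delta$ is weak and barely detects dependence at scales below $\sqrt W$. That dependence can be nearly total.

**Theorem 4.** *Let $0<a<b<1$ and $0<\varepsilon<1$. There are an encoder with $v=\bar v(\mu)\in[a,b]^D$ and a Borel function $f$ such that $z\sim\mathcal N(0,I)$ exactly and*
$$\mathbb P\big(|(\mu_2,\dots,\mu_D)-f(\mu_1)|\le\varepsilon\big)\ge1-\varepsilon .$$
*Moreover, $\mathrm{TC}(\mu)\ge(1-\varepsilon)(D-1)\log(1/\varepsilon)-C$, where $C$ depends only on $D$ and $b$.*

The proof is in Appendix D. RTC-VAE keeps $\sum_j\mathbb Ev_j$ in a range such as $(0.01,0.04)$. Choosing $[a,b]\subset(0.01/D,\,0.04/D)$ meets that requirement.

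## 4. Examples

**A ring.** The uniform law on a planar annulus is uncorrelated, and it is anchored by four small, symmetrically placed squares. So it is admissible, with bounded variances that are functions of the mean. Cheng et al. observe radially symmetric dependence in DIP-VAE. A perfectly satisfied TC penalty permits it as well.

**A triple interaction.** The density $\frac18(1+\frac12m_1m_2m_3)$ on $[-1,1]^3$ has centred, pairwise independent coordinates. Since $\mathbb E\mu_1\mu_2\mu_3=1/54$, no choice of variances factorizes $z$.

**A ripple.** Let $k=2\pi N$ with $N$ a positive integer, and let $\rho=1+\frac12\cos(km_1)\cos(km_2)$ on $[0,1]^2$. Then $\rho-1=\partial_1^2U$ for $U=(1-\cos km_1)\cos(km_2)/(2k^2)$. Integrating by parts, with no boundary terms, gives $\Delta\le k^{-2}$. Testing with $\cos(km_1)\cos(km_2)$ gives $\Delta\ge k^{-2}/16$. Hence $W^*\asymp N^{-2}$, although $\mathrm{TC}(\mu)$ does not depend on $N$.

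**Anchoring cannot be omitted.** Let $\mu$ be uniform on
$$\{|m_1|<\pi,\ |m_2|<1,\ m_2\cos m_1>0\}.$$
It is centred and uncorrelated. For every encoder, dominated convergence gives, as $t\to0$,
$$t^{-1}\mathbb E[\cos z_1\sin(tz_2)]\to\mathbb E[e^{-v_1/2}\mu_2\cos\mu_1]>0,\qquad t^{-1}\mathbb E\sin(tz_2)\to0 .$$
So $z_1$ and $z_2$ are dependent.

## 5. Conclusion

For anchored laws, a factorized aggregated posterior imposes multilinear decorrelation on the mean representation and nothing else. For densities bounded above and below on a cube, restricting the spread of the variances adds control of the weak distance $\Delta$. These results describe what the regularizers allow, and they do not predict which encoder training selects. We have not characterized the admissible laws without an anchor, and our functions $\bar v$ are only shown to be measurable.

# Appendix

We identify densities with measures, and $C$ may change from line to line. For a finite signed measure $\Pi$ on $\mathbb R^D\times(0,\infty)^D$, define its *transform*
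$$\widehat\Pi(\omega)=\int\prod_je^{i\omega_jm_j-\omega_j^2v_j/2}\,\Pi(dm,dv).$$
For an encoder this is the characteristic function of $z$. Integration by parts gives, for $g\in C_c^\infty(0,\infty)$ and scalar $\omega$,
$$\int g^{(k)}(s)e^{-\omega^2s/2}\,ds=(\omega^2/2)^k\int g(s)e^{-\omega^2s/2}\,ds.\tag{1}$$
Similarly, for smooth compactly supported $u(m,v)$,
$$\widehat{\mathcal Lu}=0,\qquad\text{where }\mathcal L=\partial_{m_1}^2+2\partial_{v_1}.\tag{2}$$

## A. Proofs of Theorem 1 and Proposition 1

### A.1 Necessity

For every encoder, conditioning on $(\mu,v)$ and dominated convergence give
$$t^{-|S|}\,\mathbb E\prod_{j\in S}\sin(tz_j)=\mathbb E\prod_{j\in S}\frac{\sin(t\mu_j)}{t}e^{-t^2v_j/2}\longrightarrow\mathbb E\prod_{j\in S}\mu_j\qquad(t\to0).$$
So the law of $z$ determines the multilinear moments of $\nu$, and they factorize when the $z_j$ are independent. This proves Theorem 1(a) and the "only if" part of Proposition 1. $\square$

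### A.2 Moving the means

A *bump* is a probability density $\phi\in C_c^\infty(0,1)$ such that $\|\phi^{(k)}\|_\infty\le C^{k+1}(k!)^{3/2}$ for some $C$ and all $k$.

There are bumps with $\|\phi\|_\infty$ arbitrarily close to 1, by the classical infinite convolution. Let $X_k$ be independent and uniform on $[0,1]$, let $0<\eta<1/3$, and put $c=\eta/\sum_{k\ge1} k^{-3/2}$. Let $\phi$ be the density of
$$\eta+(1-3\eta)X_0+c\sum_{k\ge1}k^{-3/2}X_k .$$
Placing one derivative on each of the convolution factors $1,\dots,k$ gives $\|\phi^{(k)}\|_\infty\le(1-3\eta)^{-1}(2/c)^k(k!)^{3/2}$.

Fix $a>0$. Put $\phi_W(s)=W^{-1}\phi((s-a)/W)$, and let $\psi_W$ be the uniform density on $(a,a+W)$. Write $\Phi_W=\phi_W^{\otimes D}$ and $\Psi_W=\psi_W^{\otimes D}$. Call a signed measure on $\mathbb R^D$ *neutral* if all its multilinear moments vanish, including its total mass.

**Lemma 1.** *Fix a bump, a compact set $B\subset\mathbb R^D$, and probability densities $\gamma_1,\dots,\gamma_D\in C_c^\infty(\mathbb R)$. Let $K=\prod_j\operatorname{supp}\gamma_j$. For every $W>0$ and every neutral $\kappa$ supported in $B$, there is a continuous function $R_\kappa$, supported in $K\times[a,a+W]^D$, with*
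$$\widehat{R_\kappa}=\widehat{\kappa\otimes\Phi_W},\qquad\int R_\kappa(y,v)\,dv=0,\qquad\|R_\kappa\|_\infty\le C(W)\|\kappa\|_{\mathrm{TV}}.$$
*Here $C(W)<\infty$, and $C(W)=O(W^{-D-1})$ as $W\to\infty$.*

*Proof.* First consider one coordinate, with $\gamma=\gamma_j$. We claim that
$$e^{i\omega m}=\int e^{i\omega y}\Big[2\gamma(y)\cos\omega(m-y)-\gamma'(y)\frac{\sin\omega(m-y)}{\omega}\Big]dy.\tag{3}$$
Integration by parts turns the second term into $\int\gamma(y)e^{i\omega y}[i\sin\omega(m-y)-\cos\omega(m-y)]\,dy$. The right side is then $\int\gamma(y)e^{i\omega y}e^{i\omega(m-y)}dy$, which proves (3).

Define
$$T^j_m(y,s)=\sum_{k\ge0}(-2)^k\phi_W^{(k)}(s)\Big[2\gamma(y)\frac{(m-y)^{2k}}{(2k)!}-\gamma'(y)\frac{(m-y)^{2k+1}}{(2k+1)!}\Big].$$
Since $(2k)!\ge(k!)^2$, for bounded $m$ the $k$-th term has absolute value at most
$$C^{k+1}(k!)^{-1/2}W^{-k-1}.\tag{4}$$
So the series converges uniformly. By (1), taking the transform replaces $(-2)^k\phi_W^{(k)}$ by $(-\omega^2)^k\phi_W$, and the series sums to $\phi_W$ times the bracket in (3). Thus $T^j_m$ and $\delta_m\otimes\phi_W$ have the same transform.

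In $D$ coordinates, set
$$R_\kappa(y,v)=\int\prod_jT^j_{m_j}(y_j,v_j)\,\kappa(dm).$$
It has the required support and transform. Expand the product over $(k_1,\dots,k_D)$. The term with all $k_j=0$ is multilinear in $m$, so $\kappa$ annihilates it. Every other term contains a derivative of $\phi_W$, so it integrates to zero in $v$. Summing the bounds (4) over these other terms gives the estimate. $\square$

### A.3 Sufficiency

Translate so that $\mathbb E\mu=0$. Each $O_j$ has points on both sides of zero, so there is a centred probability density $\lambda_j\in C_c^\infty(O_j)$. Let $\lambda=\bigotimes_j\lambda_j$. By anchoring, $\nu\ge\delta\lambda$ for some $\delta\in(0,1)$. Choose $\gamma_j$ supported in $\{\lambda_j>0\}$, so that $\min_K\lambda>0$.

**The basic step.** Suppose $\kappa$ is neutral and compactly supported, $\kappa\ge-\epsilon\lambda$, and $t>\epsilon\ge0$. Choose a bump with $\epsilon\|\phi\|_\infty^D<t$, and put
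$$\Gamma=t\,\lambda\otimes\Psi_W+\kappa\otimes\Phi_W-R_\kappa.\tag{5}$$
Its $m$-marginal is $t\lambda+\kappa$, and its transform is that of $t\lambda\otimes\Psi_W$. Also,
$$\Gamma\ge(t-\epsilon\|\phi\|_\infty^D)\,\lambda\otimes\Psi_W-R_\kappa .$$
On $K\times(a,a+W)^D$ the first term is at least a positive constant times $W^{-D}$, while $R_\kappa=O(W^{-D-1})$. So $\Gamma\ge0$ for large $W$.

**Bounded means.** The measure $\kappa=\nu-\lambda$ is neutral. Take $\epsilon=1-\delta$ and $t=1$. Then $\Gamma$ is an encoder with mean law $\nu$, bounded variances and a product transform.

**Unbounded means.** Let $s_j^2$ be the variance of $\lambda_j$. For a measure $0\le\sigma\le\nu$, define
$$(\Lambda\sigma)(y)=\lambda(y)\int\prod_j(1+m_jy_j/s_j^2)\,\sigma(dm).$$
Then $\sigma-\Lambda\sigma$ is neutral, $\Lambda\nu=\lambda$, and $|\Lambda\sigma|\le C\lambda\int\prod_j(1+|m_j|)\,d\sigma$.

Take balls $B_0\subset B_1\subset\cdots$ exhausting $\mathbb R^D$, with $\operatorname{supp}\lambda\subset B_0$. Let $\nu_n$ be the restriction of $\nu$ to $B_n\setminus B_{n-1}$, where $B_{-1}=\emptyset$. Put $\kappa_n=\nu_n-\Lambda\nu_n$, so that $\sum_n\kappa_n=\nu-\lambda$. We have $\kappa_n\ge-\epsilon_n\lambda$, where
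$$\epsilon_n=C\int\prod_j(1+|m_j|)\,d\nu_n\quad(n\ge1),\qquad\epsilon_0=1-\delta+\sum_{n\ge1}\epsilon_n .$$
By the moment assumption, the radii can be chosen to grow so fast that $\sum_{n\ge0}\epsilon_n^{1/D}<1$. Pick $t_n>\epsilon_n^{1/D}$ with $\sum_nt_n=1$.

The basic step for $\kappa_n$, with $t=t_n^D$, gives $W_n$ and $\Gamma_n\ge0$. Let $\psi=\sum_nt_n\psi_{W_n}$ and
$$\Pi=\sum_n\Gamma_n+\lambda\otimes\Big(\psi^{\otimes D}-\sum_nt_n^D\Psi_{W_n}\Big).$$
The bracket is the sum of the off-diagonal terms of $\psi^{\otimes D}$, so $\Pi\ge0$. Its $m$-marginal is $\nu$, and its transform is that of the product $\lambda\otimes\psi^{\otimes D}$. This proves (b).

**Part (c).** Suppose $\nu$ has a lower semicontinuous density. Off a closed null set, formed from the spheres and the faces of the variance box, each density (5) used above is a lower semicontinuous function plus a continuous one. Take its positive part, and set it to zero on that null set. This gives a nonnegative lower semicontinuous version. The off-diagonal terms are also nonnegative and lower semicontinuous, and countable sums preserve this property. Theorem 2 now applies. $\square$

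### A.4 The "if" part of Proposition 1

Choose a smooth compactly supported product density $\lambda$ and $\delta>0$ with $\nu,\nu'\ge\delta\lambda$. Choose $\gamma_j$ as above. The measures
$$\delta\lambda\otimes\Psi_W+(\nu-\delta\lambda)\otimes\Phi_W\quad\text{and}\quad\delta\lambda\otimes\Psi_W+(\nu'-\delta\lambda)\otimes\Phi_W-R_{\nu'-\nu}$$
have marginals $\nu$ and $\nu'$ and equal transforms. By Lemma 1, both are nonnegative for large $W$. $\square$

## B. Proof of Theorem 2

Let $\mathcal X$ be the set of lower semicontinuous probability densities on $\mathbb R^D\times(a,b)^D$ with the same $m$-marginal $\rho$ and the same transform as the given encoder $\Pi$. Put $h(v)=(e^{-v_1},\dots,e^{-v_D})$. For $q\in\mathcal X$, define
$$H_q(m)=\mathbb E_q[h(v)\mid\mu=m],\qquad V(q)=\mathbb E_q|h(v)-H_q(\mu)|^2>0 .$$
Norms and inner products below are those of $L^2(\nu;\mathbb R^D)$.

**Step 1: one oscillation.** We claim that for $q\in\mathcal X$ and all large $N$ there is $q^N\in\mathcal X$ such that
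$$\|H_{q^N}-H_q\|\ge\frac{V(q)}{5D},\qquad H_{q^N}-H_q\to0\ \text{ weakly as }N\to\infty.$$

Choose $j$ with $\mathbb E_q(h_j-H_{q,j})^2\ge V(q)/D$. By lower semicontinuity, $q$ is a pointwise limit of functions $f\in C_c^\infty(\{q>0\})$ with $0\le f\le q$. For such an $f$ and for $\eta>0$, put
$$f_0=\int f\,dv,\qquad f_1=\int fh_j\,dv,\qquad\chi=\frac f2\cdot\frac{f_0h_j-f_1}{f_0+\eta}.$$
Then $\chi\in C_c^\infty(\{q>0\})$, $|\chi|\le q/2$, and $\int\chi\,dv=0$. As $f\to q$ and $\eta\to0$, dominated convergence gives $\iint\chi h_j\to\frac12\mathbb E_q(h_j-H_{q,j})^2$. Fix $f$ and $\eta$ so that $\iint\chi h_j\ge V(q)/(3D)$.

Set
$$q^N=q-\mathcal L\big(N^{-2}\chi\cos Nm_1\big)=q+\chi\cos Nm_1+O(1/N).$$
The error is supported in the compact set $\operatorname{supp}\chi$, where $q$ has a positive lower bound. So the error is at most $Cq/N$, and $q^N\ge0$ for large $N$. The transform is unchanged by (2). The marginal is unchanged because $\int\chi\,dv=0$. Thus $q^N\in\mathcal X$.

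With the bounded function $G=\rho^{-1}\int\chi h\,dv$, we have
$$H_{q^N}-H_q=G\cos Nm_1+O(1/N).$$
By the Riemann–Lebesgue lemma, this tends weakly to zero and its norm tends to $\|G\|/\sqrt2$. Since $\|G\|\ge\iint\chi h_j\ge V(q)/(3D)$ and $3\sqrt2<5$, the claim follows.

**Step 2: iteration.** Starting from the given density $q_0$, use Step 1 to choose $q_n\in\mathcal X$ so that the increments $d_n=H_{q_{n+1}}-H_{q_n}$ satisfy
$$\|d_n\|\ge\frac{V(q_n)}{5D},\qquad\sum_{k<n}|\langle d_n,d_k\rangle|\le2^{-n}.$$
For $l\le n$ we then have
$$\Big|\,\|H_{q_{n+1}}-H_{q_l}\|^2-\sum_{k=l}^n\|d_k\|^2\Big|\le2^{1-l}.$$
The functions $H_{q_n}$ are uniformly bounded, so $\sum_k\|d_k\|^2<\infty$. Hence $V(q_n)\to0$, and $H_{q_n}$ converges in norm to a Borel function $H$ with values in $[e^{-b},e^{-a}]^D$. It follows that $\mathbb E_{q_n}|h(v)-H(\mu)|^2\to0$.

**Step 3: the limit.** Suppose all $\omega_j\ne0$. The map $x\mapsto\prod_jx_j^{\omega_j^2/2}$ is uniformly continuous on $[0,1]^D$, so
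$$\widehat\Pi(\omega)=\lim_n\widehat{q_n}(\omega)=\mathbb E\Big[e^{i\omega\cdot\mu}\prod_jH_j(\mu)^{\omega_j^2/2}\Big].$$
Letting $\omega\to0$ shows that almost surely all $H_j(\mu)$ are positive. Put $\bar v_j=-\log H_j$, and set $\bar v_j=a$ on the exceptional null set. The two characteristic functions agree on a dense set, hence everywhere. $\square$

## C. Proof of Theorem 3

Write $\kappa=\rho-\rho^\otimes$, and note that $L^{-D}\le\rho^\otimes\le L^D$ on $Q$.

### C.1 Upper bound

Assume $\Delta=\Delta(\nu)<\infty$. The functional $(\partial_j^2f)_j\mapsto\int f\,d\kappa$ is well defined and has norm $\Delta$ on a subspace of $L^1(Q)^D$. By the Hahn–Banach theorem, there are functions $U_j$ supported in $Q$ with $\|U_j\|_\infty\le\Delta$ and $\kappa=\sum_j\partial_j^2U_j$ as distributions on $\mathbb R^D$.

Contract the $U_j$ slightly towards the centre of $Q$ and mollify. This gives $U_j^n\in C_c^\infty((0,1)^D)$ with $\|U_j^n\|_\infty\le\Delta$ and
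$$\kappa^n:=\sum_j\partial_j^2U_j^n\longrightarrow\kappa\quad\text{in }L^1 .$$
Both $\kappa$ and $\kappa^n$ are neutral.

With $\delta=L^{-D-1}$ we have $\kappa\ge-(1-\delta)\rho^\otimes$. Choose a bump with $(1-\delta)\|\phi\|_\infty^D\le1-\delta/2$, and choose $\gamma_j$ supported in $(0,1)$. Define
$$\Pi=\rho^\otimes\otimes\Psi_W+\kappa\otimes\Phi_W+2\sum_jU_j^n\otimes\partial_{v_j}\Phi_W-R_{\kappa-\kappa^n}.$$
Its $m$-marginal is $\rho$. By (1), the third term has the same transform as $-\kappa^n\otimes\Phi_W$. So the transforms of the last three terms cancel, and $\widehat\Pi$ is a product.

On $Q\times(a,a+W)^D$,
$$\Pi\ge W^{-D}\Big(\frac{\delta}{2L^D}-\frac{C\Delta}{W}\Big)-C(W)\|\kappa-\kappa^n\|_1 ,$$
where $C=C(D,L)$. For any $W>2CL^D\Delta/\delta$, this is positive when $n$ is large. This proves the upper bound. If $\rho$ is continuous, then $\Pi$ is continuous and positive on an open box and zero elsewhere, so Theorem 2 applies.

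### C.2 Lower bound

**Lemma 2.** *For $f\in C^\infty(Q)$ there are a multilinear polynomial $p$ and $F\in C_c^2(\mathbb R^D)$ such that $F=f-p$ on $Q$ and*
$$\sum_j\|\partial_j^2F\|_{L^1(\mathbb R^D)}\le C_D\sum_j\|\partial_j^2f\|_{L^1(Q)}.$$

*Proof.* Let $P$ be the orthogonal projection of $L^2[0,1]$ onto affine functions. It is bounded on $L^1$. Comparing $g$ with its linear interpolant gives $\|g-Pg\|_1\le C\|g''\|_1$. Let $P_j$ be $P$ acting in coordinate $j$, and put $p=P_1\cdots P_Df$. Telescoping gives $\|f-p\|_1\le C\sum_j\|\partial_j^2f\|_1$.

Extend a smooth $g$ on $[0,1]$ across zero by the standard reflection $g(-x)=6g(x)-8g(2x)+3g(3x)$. Do the same at 1, and multiply by a fixed cutoff. The resulting linear extension $\mathcal Eg\in C_c^2(\mathbb R)$ satisfies
$$\|\mathcal Eg\|_1\le C\|g\|_1,\qquad\|(\mathcal Eg)''\|_1\le C(\|g\|_1+\|g''\|_1),$$
because $\|g'\|_1\le C(\|g\|_1+\|g''\|_1)$. Let $F$ be obtained by applying $\mathcal E$ to $f-p$ in every coordinate. Since $\partial_j^2$ commutes with extension in the other coordinates,
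$$\|\partial_j^2F\|_1\le C(\|f-p\|_1+\|\partial_j^2f\|_1).\qquad\square$$

Now take an encoder with mean law $\nu$, spread at most $W>0$, and $\mathrm{TC}(z)=0$. Shift its variances into $[W,2W]$. Put $z_j^s=\mu_j+\sqrt{sv_j}\,\xi_j$. The heat equation gives
$$\mathbb EF(z)-\mathbb EF(\mu)=\frac12\sum_j\int_0^1\mathbb E\big[v_j\,\partial_j^2F(z^s)\big]\,ds .$$
Given $(\mu,v)$, the density of $z^s$ is at most $2^{D/2}$ times that of $\mathcal N(\mu,2sW I)$. So the unconditional density of $z^s$ is at most $2^{D/2}\|\rho\|_\infty$, and
$$|\mathbb EF(z)-\mathbb EF(\mu)|\le2^{D/2}W\|\rho\|_\infty\sum_j\|\partial_j^2F\|_1.\tag{6}$$

Form a second encoder by drawing the pairs $(\mu_j,v_j)$ independently, each from its original law. Its mean law is $\nu^\otimes$. Its aggregated posterior is unchanged, because the $z_j$ were already independent. Apply (6) to both encoders. By Theorem 1(a), $\int p\,d\kappa=0$, so
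$$\int f\,d\kappa=\int F\,d\kappa\le2^{D/2}(L+L^D)\,C_D\,W\sum_j\|\partial_j^2f\|_{L^1(Q)} .$$
Hence $\Delta(\nu)\le CW$. $\square$

## D. Proof of Theorem 4

Let $g_s$ be the density of $\mathcal N(0,s)$. The encoder with density
$$q_0(m,v)=(b-a)^{-D}\prod_jg_{1-v_j}(m_j)\qquad\text{on }\mathbb R^D\times(a,b)^D$$
has $z\sim\mathcal N(0,I)$. Write $\mu'=(\mu_2,\dots,\mu_D)$.

Choose disjoint nonempty open sets $A_1,\dots,A_M\subset\mathbb R^{D-1}$ of diameter less than $\varepsilon$, and smooth cutoffs $0\le\zeta_i\le1$ compactly supported in $\mathbb R\times A_i\times(a,b)^D$, such that $\sum_i\int\zeta_iq_0>1-\varepsilon/2$.

Let $I_i=[(i-1)/M,\,i/M)$. Choose smooth, positive, 1-periodic functions $\theta_i$ of mean one with $\int_{I_i}\theta_i>1-\varepsilon/2$. Let $\Theta_i$ be periodic with $\Theta_i''=\theta_i-1$. Define
$$q=q_0+\mathcal L\Big(N^{-2}\sum_i\zeta_iq_0\,\Theta_i(Nm_1)\Big)=q_0\Big(1-\sum_i\zeta_i+\sum_i\zeta_i\theta_i(Nm_1)\Big)+O(1/N).$$
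The last bracket has a positive lower bound independent of $N$. The error is supported in a fixed compact set, on which $q_0$ also has a positive lower bound. So for large $N$, $q$ is a positive continuous probability density. By (2), it still has $z\sim\mathcal N(0,I)$.

Let $f(m_1)$ be a fixed point of $A_i$ when the fractional part of $Nm_1$ lies in $I_i$. Let $E$ be the event $|\mu'-f(\mu_1)|\le\varepsilon$. By periodic averaging,
$$\liminf_{N\to\infty}\nu(E)\ge\sum_i\Big(\int\zeta_iq_0\Big)\int_{I_i}\theta_i>(1-\varepsilon/2)^2>1-\varepsilon .$$
Fix a large $N$ with $\nu(E)\ge1-\varepsilon$.

The perturbation integrates to zero in $(m_1,v_1)$, so the law of $\mu'$ is the same as under $q_0$. It is a product law with density at most $(2\pi(1-b))^{-(D-1)/2}$. Hence $\nu^\otimes(E)\le C\varepsilon^{D-1}$. The data processing inequality gives
$$\mathrm{TC}(\mu)\ge\nu(E)\log\frac1{\nu^\otimes(E)}-\log2\ge(1-\varepsilon)(D-1)\log\frac1\varepsilon-C .$$
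Finally, Theorem 2 makes $v$ a function of $\mu$ while preserving the laws of $\mu$ and $z$. $\square$
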